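# EXACT RATE EXPONENTS FOR HIGH ORDER REGRESSION WITH MANY PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stone's rate $n^{-2s/(2s+d)}$ suggests that regression on $d$ predictors escapes the curse of dimensionality whenever the number $s$ of bounded derivatives keeps pace with $d$. We determine how far this is true, for independent predictors on the unit cube and normal errors. When $d$ is proportional to $\log n$, and $s$ is proportional to $d$ or larger, we find the exact exponent of $n$ in the minimax mean integrated squared error. It is given by an extremal problem in one variable, and it is attained by a polynomial least squares fit chosen by split-sample cross-validation. For a uniform design and geometrically bounded derivatives this yields the exponent in every growth regime of $(d,s)$. A polynomial rate is then possible if and only if $s/d$ stays away from zero and $d/\log n$ stays below, and away from, the reciprocal of a maximal von Neumann entropy. This threshold does not depend on $s/d$. When the derivatives are bounded by one it lies between $3.52$ and $3.62$.

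*Key words and phrases.* Curse of Dimensionality, Minimax Risk, Model Selection, Rates of Convergence.

## 1. Introduction

Hall & Racine (2015) studied regression functions of one variable whose derivatives of all orders grow at most geometrically. They showed that a local polynomial fit of diverging degree estimates such a function with squared error $n^{-1+o(1)}$, and they proposed selecting the degree by cross-validation. They closed by suggesting that a multivariate version, with orders that may differ between predictors, could mitigate the curse of dimensionality if the number of predictors is modest. This raises two questions. How many predictors can high order smoothness pay for, and at what rate?

The classical theory does not say. The rate $n^{-2s/(2s+d)}$ of Stone (1982) is proved for fixed $s$ and $d$. Once $d$ is of size $\log n$, a factor $C^d$ is a power of $n$, and the usual upper and lower bounds lose such factors at several points.

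Sharp results for very smooth functions of one variable include those of Golubev, Levit & Tsybakov (1996). Zhu (2021) showed, mainly in one variable, how the minimax rate changes when $s$ grows with $n$. Growing dimension has been treated under sparsity (Yang & Tokdar (2015)), and for ellipsoids in a prescribed basis, where the problem is one of counting eigenvalues (Ingster & Suslina (2005); Kühn, Sickel & Ullrich (2015)). Lifshits & Tulyakova (2006) found that the cost of approximating a given tensor product random field is governed by the entropy of its eigenvalues. For functions with all derivatives bounded, Novak & Woźniakowski (2009) proved that uniform approximation needs exponentially many observations; see Krieg & Ullrich (2026) for a survey. To our knowledge the exponent of the regression risk has not been found, for $d\asymp\log n$, under pointwise derivative bounds on the cube.

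In this paper we find that exponent, for independent predictors and normal errors. There are two obstacles. First, the classes are not ellipsoids, and no basis is given in advance. Second, a bound on derivatives of *total* order at most $s$ does not factor over the predictors. We remove the first obstacle by duality. We remove the second by a decomposition of Jackson type, whose loss is only a polynomial in $d$.

Section 2 describes the model and the estimator, section 3 states the results, section 4 treats a numerical example, and section 5 concludes. Proofs are in the appendices.

## 2. Methodology

**2.1. Model.** We observe $n$ independent pairs satisfying
$$Y_i=g(X_i)+\epsilon_i , \tag{2.1}$$
where $\epsilon_i$ is normal $N(0,\tau^2)$ and independent of $X_i$, and $\tau>0$ is fixed. The $d$ components of $X_i\in[0,1]^d$ are independent.

Each predictor has a *type* $\theta=(f,B)$. Here $f$ is its density, which is continuous and strictly positive on $[0,1]$. The sequence $B=(B_0,B_1,\ldots)$ has values in $(0,\infty]$, with $B_0=1$ and $B_1<\infty$, and once infinite it stays infinite. Write $(f_j,(B_{jk})_k)$ for the type of predictor $j$. For $s\in\{1,2,\ldots,\infty\}$, let $\mathcal G$ be the class of continuous $g$ such that
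$$\sup_x|D^\alpha g(x)|\le\prod_{j=1}^d B_{j\alpha_j}\qquad\text{whenever } |\alpha|=\alpha_1+\cdots+\alpha_d\le s. \tag{2.2}$$
Derivatives are understood weakly, so each bound is equivalent to the same bound on difference quotients.

Taking $B_k=b^k$ gives a Hölder ball if $s<\infty$, and the multivariate form of Hall and Racine's class if $s=\infty$. Taking $B_k=k!\,b^k$ gives analytic functions. Taking $B_k=\infty$ beyond some order restricts the smoothness in that predictor.

Write $\|\cdot\|$ for the $L^2$ norm under the design distribution. The minimax risk is
$$R_n=\inf_{\hat g}\,\sup_{g\in\mathcal G}E\|\hat g-g\|^2 .$$

**2.2. Function estimation.** Given a linear space $V$ of functions, clip the responses at $\pm\log n$, fit by least squares over $V$, and clip the fit at $\pm\log n$. Call the result $\hat g_V$. Clipping the responses changes the regression function by $O(n^{-1})$ uniformly. Hence Theorem 11.3 of Györfi et al. (2002) gives, for every design and every $g$ with $|g|\le1$,
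$$E\|\hat g_V-g\|^2\le C\,\{\operatorname{dist}(g,V)^2+n^{-1}(\log n)^3\dim V\}. \tag{2.3}$$
Here $C$ depends only on $\tau$.

**2.3. Cross-validation.** Call a type *simple* if $f$ is proportional to a piecewise linear function with rational nodes and values, and $B$ has finitely many finite entries, all rational. Fix an enumeration of the simple types.

Consider every assignment of the first $\lfloor\log n\rfloor$ simple types to the $d$ predictors, and all positive integers $s',N\le n$. The assignment and $s'$ define a design and a class (2.2). Choose a space of polynomials, of dimension at most $N$, whose worst-case distance from that class is within $1/n$ of the infimum over all such spaces. These spaces form a family $\mathcal V$, with $\#\mathcal V\le n^2(\log n)^d$.

Compute each $\hat g_V$ from the first half of the sample. Let $\hat g_{\rm CV}$ be the one with the least squared prediction error for the clipped responses in the second half. By Theorem 7.1 of Györfi et al. (2002),
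$$E\|\hat g_{\rm CV}-g\|^2\le C\Big\{\min_{V\in\mathcal V}E\|\hat g_V-g\|^2+n^{-1}(\log n)^2(1+\log\#\mathcal V)\Big\}. \tag{2.4}$$
This estimator uses no knowledge of the types, of $s$ or of $\tau$.

## 3. Theoretical Properties

**3.1. Overview.** Section 3.2 introduces the quantity, defined for a single predictor, that governs the problem. Sections 3.3 and 3.4 give the minimax exponent and the critical number of predictors. Section 3.5 compares them with Stone's rate. Except in section 3.5 we assume that
$$\begin{gathered}\text{the types come from a fixed finite set, and the number } d_\theta \text{ of predictors}\\ \text{of type }\theta\text{ satisfies } d_\theta/\log n\to\kappa_\theta\in(0,\infty);\ \text{ and } s/d\to\beta\in(0,\infty].\end{gathered} \tag{3.1}$$
We put $\kappa=\sum_\theta\kappa_\theta$. The case $s=\infty$ is included, with $\beta=\infty$.

**3.2. Covariance operators in one variable.** Fix a type $\theta=(f,B)$. For $t\ge1$, let $\mathcal U_t$ be the set of continuous curves $u:[0,1]\to\ell^2$ such that
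$$|u^{(k)}(x)|\le t^kB_k\qquad\text{for all }k\ge0\text{ and }x, \tag{3.2}$$
where $|\cdot|$ is the norm of $\ell^2$. Let $C_u$ be the integral operator on $L^2(f)$ with kernel $\langle u(x),u(y)\rangle$. It is nonnegative and has trace at most one. Define
$$\Lambda_{\theta,t}(q)=\sup_{u\in\mathcal U_t}\operatorname{tr}C_u^{\,q}\quad(0<q\le1),\qquad S_\theta=\sup_{u\in\mathcal U_1,\ |u|\equiv1}\ -\operatorname{tr}(C_u\log C_u).$$
Thus $S_\theta$ is the largest von Neumann entropy of the covariance of a unit-variance process whose $k$th derivative has standard deviation at most $B_k$, for every $k$.

**3.3. The minimax exponent.** Put
$$\gamma=\inf_{t\ge1}\ \sup_{0<q\le1}\Big\{1-q+2q\beta\kappa\log t-\sum_\theta\kappa_\theta\log\Lambda_{\theta,t}(q)\Big\}. \tag{3.3}$$
If $\beta=\infty$, only $t=1$ is used and the term in $\log t$ is omitted. Always $0\le\gamma\le1$.

**Theorem 3.1.** *In the model of section 2.1, if (3.1) holds then $R_n=n^{-\gamma+o(1)}$.*

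**Theorem 3.2.** *Under the same conditions, $\sup_{g\in\mathcal G}E\|\hat g_{\rm CV}-g\|^2=n^{-\gamma+o(1)}$.*

In (3.3), $t$ is the factor by which a least favourable function raises its frequencies, at the price of an amplitude $t^{-s}$. Predictors with different orders of smoothness contribute additively, each through its own $\log\Lambda$.

**3.4. The critical number of predictors.**

**Theorem 3.3.** *For every $\beta\in(0,\infty]$, the exponent (3.3) is positive if and only if $\sum_\theta\kappa_\theta S_\theta<1$.*

Each predictor therefore uses an amount $S_\theta$ of a total budget $\log n$. With a single type, polynomial rates stop at $d=(\log n)/S_\theta$. They stop there whether $g$ has $d/100$ bounded derivatives or infinitely many.

**3.5. Relationship with Stone's rate.** In this subsection the design is uniform, and every predictor has $B_k=b^k$ for a fixed $b>0$. We write $S(b)$ for the entropy and $\gamma(\kappa,\beta)$ for the exponent.

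**Theorem 3.4.** *In this setting let $d=d_n$ and $s=s_n$ be arbitrary sequences.*

*(a) If $d=o(\log n)$ and $s/d\to\beta\in[0,\infty]$, then $R_n=n^{-2\beta/(2\beta+1)+o(1)}$, the fraction being $1$ when $\beta=\infty$.*

*(b) If $0<\beta<\infty$, then*
$$\gamma(\kappa,\beta)\le\frac{2\beta}{2\beta+1}\,\{1+\kappa\log(\pi/b)\}_+\,, \tag{3.4}$$
*and the two sides differ by $o(\kappa)$ as $\kappa\to0$.*

*(c) We have $0<S(b)<\infty$. Moreover, $R_n=O(n^{-c})$ for some $c>0$ if and only if*
$$\liminf\, s/d>0\qquad\text{and}\qquad\limsup\, d/\log n<1/S(b).$$

Together with Theorem 3.1, this gives the limit of $\log R_n/\log n$ whenever $d/\log n$ and $s/d$ have limits in $[0,\infty]$. Stone's exponent is correct while $d=o(\log n)$. The first correction replaces $n$ by $n(\pi/b)^d$. So if $b<\pi$ and $s/d$ is held fixed, the exponent at first rises above Stone's as $\kappa$ grows. It nevertheless vanishes at $\kappa=1/S(b)$.

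**3.6. Proofs.** Appendix A collects properties of $\Lambda$, Appendix B proves Theorem 3.1, and Appendix C proves the remaining results.

Several ingredients are borrowed. The lower bound combines Assouad's method with the Kahane–Salem–Zygmund bound for random signs (Kahane (1985)). Step 3 of Appendix B is a form of the domination argument of Pietsch (1967). The principle that projections are nearly minimax over bodies defined by few linear constraints appears in Javanmard & Zhang (2012); see also Donoho, Liu & MacGibbon (1990). The main new ingredient is the decomposition in Steps 4 and 5 of Appendix B.

## 4. An Example

Take the uniform design and $B_k\equiv1$, so that all derivatives of order up to $s$ are bounded by one. Call a set of monomials *downward closed* if it contains every divisor of each of its members. Bounding the total degree gives such a set, and so does giving each predictor its own order.

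**Proposition 4.1.** *(a) We have $3.52<1/S(1)<3.62$.*

*(b) Let $d/\log n\to3.5$ and $s=\infty$, so that $\hat g_{\rm CV}$ converges at a polynomial rate uniformly over $\mathcal G$. Let $g(x)=\cos(x_1+\cdots+x_d)$, which lies in $\mathcal G$. Then every polynomial spanned by a downward closed set of at most $n$ monomials is at squared distance at least $\frac12-o(1)$ from $g$, uniformly in the set.*

Near the critical dimension it is therefore not enough to choose the orders of a global polynomial fit, even from the data. The polynomial basis for each predictor has to be chosen too.

## 5. Concluding Remarks

Under the infinite order condition of Hall and Racine, with a uniform design, the risk is $n^{-1+o(1)}$ for $o(\log n)$ predictors. With $\kappa\log n$ predictors it is $n^{-\gamma+o(1)}$, and from $\kappa=1/S(b)$ onwards no estimator has a polynomial rate.

Our results identify exponents only, so they do not describe slower than polynomial convergence beyond the threshold. The estimator of section 2.3 shows that adaptation costs nothing in the exponent, but it is not a practical algorithm. We have not determined whether a local polynomial fit with a finite bandwidth can attain (3.3).

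## Appendix A. Properties of $\Lambda$

We fix a type and omit $\theta$. Let $\mathcal U_t^K$ and $\Lambda_t^K$ be defined by imposing (3.2) only for $k\le K$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $C_u$.

**Eigenvalue decay.** For $u\in\mathcal U_t^K$ and integers $K,M\ge1$,
$$\lambda_{K+2M}\le(\sup f)\,(t^KB_K)^2\,(2\pi M)^{-2K}. \tag{A.1}$$
To see this, subtract from each component of $u$ a polynomial of degree at most $K$, chosen so that the derivatives of order below $K$ agree at $0$ and $1$. This only centres the $K$th derivative. Then retain the Fourier frequencies below $2\pi M$. All components are now approximated from one space of dimension $K+2M-1$, with total squared error at most the right-hand side of (A.1). That error dominates $\sum_{i\ge K+2M}\lambda_i$.

Taking $K=1$ gives $\lambda_i=O(i^{-2})$, uniformly in $u$. Since also $\sum_{i\le m}\lambda_i^q\le m^{1-q}$, and constant curves give $\Lambda_t\ge1$, we have $\Lambda_t(q)\to1=\Lambda_t(1)$ as $q\uparrow1$.

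**Compactness.** The kernels of curves in $\mathcal U_t^1$ are bounded and uniformly Lipschitz. So any sequence of them has a uniformly convergent subsequence. The limit is a continuous nonnegative definite kernel, and hence is the kernel of a curve. Each eigenvalue converges. The constraints (3.2) pass to the limit, because norms of difference quotients are determined by the kernel. We deduce that
$$\Lambda^K_t(q)\downarrow\Lambda_t(q)\ \text{ as }K\to\infty,\qquad\Lambda^K_{t'}(q)\le(t'/t)^{2K}\Lambda^K_t(q)\ \text{ for }t'\ge t. \tag{A.2}$$
The first assertion is trivial if some $B_k$ is infinite. Otherwise apply compactness to near maximisers, and use dominated convergence, based on (A.1) at a fixed order exceeding $1/(2q)$. The second assertion follows on multiplying a curve by $(t/t')^K$.

**The limit $q\uparrow1$.** We claim that
$$\log\Lambda_1(q)\ge(1-q)S,\qquad\lim_{q\uparrow1}\frac{\log\Lambda_1(q)}{1-q}=S. \tag{A.3}$$
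For an operator $C$ of trace one, the Rényi entropy $H_q(C)=(1-q)^{-1}\log\operatorname{tr}C^q$ is nonincreasing in $q$. Under (A.1) it is finite for $q>\frac12$ and tends to $-\operatorname{tr}(C\log C)$ as $q\uparrow1$. This gives the inequality, and shows that $S<\infty$.

For the limit, take $q_m\uparrow1$ and operators $C_m$ arising from $\mathcal U_1$ with $\log\operatorname{tr}C_m^{q_m}\ge\log\Lambda_1(q_m)-(1-q_m)^2$. Along a subsequence $C_m\to C_u$, with $u\in\mathcal U_1$. Then $\operatorname{tr}C_u=\lim\operatorname{tr}C_m^{q_m}\ge1$, so $|u|\equiv1$. For fixed $q\in(\frac12,1)$ and large $m$,
$$(1-q_m)^{-1}\log\operatorname{tr}C_m^{q_m}\le H_q(C_m/\operatorname{tr}C_m)\to H_q(C_u).$$
Letting $q\uparrow1$ proves (A.3).

## Appendix B. Proof of Theorem 3.1

We use the following theorem of Fan (1953). Let $\psi(x,y)$ be continuous and convex in $x$, which ranges over a compact convex set. Suppose that every convex combination of $\psi(\cdot,y_1)$ and $\psi(\cdot,y_2)$ is dominated by some $\psi(\cdot,y)$. Then $\min_x\sup_y\psi=\sup_y\min_x\psi$.

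We also use three facts about matrices (Carlen (2010)). The map $C\mapsto\operatorname{tr}C^q$ is concave for $0<q\le1$. The logarithm is operator concave. Finally, $\log\operatorname{tr}e^H=\max_\rho\operatorname{tr}(\rho H-\rho\log\rho)$, where $\rho$ ranges over nonnegative matrices of trace one.

Note that the curve $(w^{1/2}u,(1-w)^{1/2}v)$ has operator $wC_u+(1-w)C_v$. The squared norms of its derivatives mix in the same way.

**Step 1: Lower bound for given covariances.** The bound is given at (B.1). Fix $t\ge1$, with $t=1$ and $t^{-s}=1$ if $s=\infty$. For each $j$ take a curve $u_j\in\mathcal U_t$, for the type of predictor $j$, whose operator is nonzero and has rank at most $J$. After a rotation, $u_j=(\lambda_{ji}^{1/2}\phi_{ji})_i$, where $\lambda_{ji}>0$ and the $\phi_{ji}$ are orthonormal in $L^2(f_j)$.

For $\mathbf i=(i_1,\ldots,i_d)$ put $\lambda_{\mathbf i}=\prod_j\lambda_{ji_j}$ and $\phi_{\mathbf i}(x)=\prod_j\phi_{ji_j}(x_j)$. Define
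$$A^2=8\{Jd\log(5d)+\log32\},\qquad a_{\mathbf i}^2=\min\{t^{-2s}\lambda_{\mathbf i}/A^2,\ \tau^2/(4n)\}.$$
Let $g_\xi=\sum\xi_{\mathbf i}a_{\mathbf i}\phi_{\mathbf i}$, where the $\xi_{\mathbf i}$ are independent random signs. Then
$$g_\xi(x)=t^{-s}A^{-1}\,\Xi\{u_1(x_1),\ldots,u_d(x_d)\},$$
where $\Xi$ is a multilinear form with independent symmetric coefficients in $[-1,1]$.

Each unit sphere has a $1/(2d)$-net of size at most $(5d)^J$. The norm of $\Xi$ is at most twice its maximum modulus on the product of these nets. By Hoeffding's inequality, the norm therefore exceeds $A$ with probability at most $2(5d)^{Jd}e^{-A^2/8}=\frac1{16}$. Outside that event $|D^\alpha g_\xi|\le t^{|\alpha|-s}\prod_jB_{j\alpha_j}$, and so $g_\xi\in\mathcal G$.

Given an estimator, clip its coefficient on $\phi_{\mathbf i}$ to $[-a_{\mathbf i},a_{\mathbf i}]$, and let $L$ be the sum of squared errors of the clipped coefficients. Then $L\le\|\hat g-g_\xi\|^2$ and $L\le4\sum a_{\mathbf i}^2$. Changing one sign gives Kullback–Leibler divergence $2na_{\mathbf i}^2/\tau^2\le\frac12$, and hence total variation distance at most $\frac12$. Averaging over $\xi$ gives $EL\ge\frac12\sum a_{\mathbf i}^2$. Discarding the event $g_\xi\notin\mathcal G$, we obtain
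$$R_n\ge\tfrac14\sum_{\mathbf i}\min\{t^{-2s}\lambda_{\mathbf i}/A^2,\ \tau^2/(4n)\}. \tag{B.1}$$

**Step 2: Optimisation of the lower bound.** Assume (3.1), take $t=1$ if $\beta=\infty$, and use one fixed operator $C_\theta$ for each type. Then $A=n^{o(1)}$. Let $q\in[0,1]$ minimise
$$G(q)=\sum_{\mathbf i}(t^{-2s}\lambda_{\mathbf i})^q\,n^{q-1}.$$
Give $\mathbf i$ probability proportional to $\lambda_{\mathbf i}^q$, and put $\zeta=\log(nt^{-2s}\lambda_{\mathbf i})$. This is a constant plus a sum of $d$ independent, uniformly bounded variables. With $m(z)=\min\{(1-q)z,-qz\}$ we have
$$\sum_{\mathbf i}\min(t^{-2s}\lambda_{\mathbf i},n^{-1})=G(q)\,Ee^{m(\zeta)}.$$

Since $E\zeta=(\log G)'(q)$, minimality gives $m(E\zeta)=0$, also when $q$ is $0$ or $1$. The function $m$ is $1$-Lipschitz. Jensen's inequality therefore gives $Ee^{m(\zeta)}\ge\exp\{-(\operatorname{var}\zeta)^{1/2}\}=n^{-o(1)}$. Hence
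$$\liminf\frac{\log R_n}{\log n}\ge\min_{0\le q\le1}\Big\{\sum_\theta\kappa_\theta\log\operatorname{tr}C_\theta^{\,q}-(1-q)-2q\beta\kappa\log t\Big\},$$
where $\operatorname{tr}C^0$ means the rank.

The expression in braces is convex and continuous in $q$, and concave in $(C_\theta)$. By Fan's theorem, the supremum over the finite rank operators may be taken inside the minimum. For $q>0$ this replaces $\operatorname{tr}C_\theta^q$ by $\Lambda_{\theta,t}(q)$, because projecting a curve on its leading principal axes preserves (3.2). For $q=0$ the supremum is infinite, as small polynomial curves have arbitrary rank. Optimising over $t$ gives $R_n\ge n^{-\gamma+o(1)}$.

**Step 3: Quadratic forms in one variable.** The upper bound is trivial if $\gamma=0$, so assume $\gamma>0$. Let $\mathcal G^K\supseteq\mathcal G$ be the class in which (2.2) is imposed only when every $\alpha_j\le K$. By (2.3), it suffices to prove the following. *For each $\varepsilon>0$ there is a $K$ such that, for large $n$, some space $V$ of polynomials satisfies*
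$$\dim V\le n^{1-\gamma+\varepsilon},\qquad\sup_{g\in\mathcal G^K}\operatorname{dist}(g,V)^2\le n^{-\gamma+\varepsilon}. \tag{B.2}$$

Let $\mathcal P_J$ denote the univariate polynomials of degree at most $J$. The derivatives of a Bernstein polynomial of $g$ are averages of difference quotients of $g$, multiplied by factors at most one. So Bernstein polynomials preserve $\mathcal G^K$. They converge uniformly over that class, which is uniformly Lipschitz. We may therefore restrict attention to $g\in\mathcal G^K\cap\mathcal P_J^{\otimes d}$, with $J=J_n$ large. No constant below depends on $J$.

Identify quadratic forms on $\mathcal P_J$ with operators, using the inner product of $L^2(f)$. For positive definite $Q$ and $r>0$, put
$$F(r,Q)=r\log\operatorname{tr}Q^{-1/r}=\max_\rho\{-r\operatorname{tr}(\rho\log\rho)-\operatorname{tr}(\rho\log Q)\}.$$
The second expression shows that $F$ is jointly convex in $(r,Q)$ and nonincreasing in $Q$. The first shows that $F$ is additive over tensor products, and that $F(r,cQ)=F(r,Q)-\log c$. Let $V_N(Q)$ be spanned by eigenvectors for the $N$ smallest eigenvalues of $Q$, or be the whole space if its dimension is less than $N$. The remaining eigenvalues of $Q^{-1}$ are at most $N^{-r}e^{F(r,Q)}$, so
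$$\operatorname{dist}\{v,V_N(Q)\}^2\le N^{-r}e^{F(r,Q)}\,Q(v). \tag{B.3}$$

For a given type let $\Omega=\{k\le K:B_k<\infty\}\times[0,1]$. For a measure $\mu$ on $\Omega$ define
$$Q_{t,\mu}(v)=\int_\Omega(t^kB_k)^{-2}\,|v^{(k)}(x)|^2\,d\mu(k,x).$$
Suppose that $0<q<1$ and $\Lambda=\Lambda_t^K(q)<\infty$, and put $r=(1-q)/q$. We claim that there is a probability measure $\mu$ such that, for all $J$, the form $Q_{t,\mu}$ is positive definite and
$$F(r,Q_{t,\mu})\le q^{-1}\log\Lambda . \tag{B.4}$$

To prove this, apply Fan's theorem to $\psi(\mu,u)=\operatorname{tr}C_u^q-q\Lambda Q_{t,\mu}(u)$, where $u$ ranges over curves with finitely many polynomial components. If $y=\max_\mu Q_{t,\mu}(u)$ then $\operatorname{tr}C_u^q\le\Lambda y^q$. Hence
$$\min_\mu\psi(\mu,u)\le\Lambda(y^q-qy)\le\Lambda(1-q).$$
So a single $\mu$ satisfies $\psi(\mu,u)\le\Lambda(1-q)$ for all $u$. Rescaling $u$ gives $\operatorname{tr}C_u^q\le\Lambda\,Q_{t,\mu}(u)^q$, which implies positive definiteness.

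Let $Q_{t,\mu}$ have orthonormal eigenvectors $\phi_i$ and eigenvalues $e_i$ on $\mathcal P_J$, and take $u=(e_i^{-1/\{2(1-q)\}}\phi_i)_i$. Both $\operatorname{tr}C_u^q$ and $Q_{t,\mu}(u)$ equal $\sum e_i^{-1/r}$. Thus $(\sum e_i^{-1/r})^{1-q}\le\Lambda$, which is (B.4).

**Step 4: A path of quadratic forms.** Fix $\gamma'\in(0,\gamma)$ and $\eta\in(0,1)$. Call a triple $(t,r,(\mu_\theta))$ *good* if, for all $J$,
$$\sum_\theta\kappa_\theta F(r,Q_{t,\mu_\theta})\le2\beta\kappa\log t+r(1-\gamma')-\gamma'. \tag{B.5}$$
For each $t$, the expression in (3.3) exceeds $\gamma'$ at some $q$. We can take $q<1$, since $\Lambda_{\theta,t}(q)\to1$ as $q\uparrow1$. By (A.2) the strict inequality persists with $\Lambda^K$ in place of $\Lambda$, for some $K$. Dividing it by $q$ and using (B.4), we obtain a good triple, with a margin that does not depend on $J$. The same $r$ and $\mu_\theta$ remain good for $t'$ near $t$, since the forms change by at most a factor $\max(t'/t,t/t')^{2K}$.

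In a good triple whose measures have mass at most $2$, each $F$ is at least $-\log2$, as we see by taking $v=1$. Each $F$ is then also bounded above, if $t$ and $r$ are bounded. So replacing $\kappa_\theta$ by $d_\theta/\log n$ in (B.5) causes an error $o(1)$, uniformly.

If $\beta=\infty$ we can now finish. Take $t=1$, and let $Q$ be the tensor product of the $d$ forms. For large $n$ we have $s\ge Kd$, so $Q(g)\le1$ for $g\in\mathcal G^K\cap\mathcal P_J^{\otimes d}$. Then (B.3) and (B.5), with $N=\lceil n^{1-\gamma'}\rceil$, give (B.2) when $\gamma'$ is close to $\gamma$.

Assume from now on that $\beta<\infty$, and choose $T$ so that
$$2\beta\kappa\log T>2+\kappa\log(4/\eta). \tag{B.6}$$
By compactness there are points $1=t_0<\cdots<t_m=T$, a common $K$, and pairs $(r_i,(\mu_{\theta i}))$ that are good for all $t\in[t_{i-1},t_i]$.

We join these into a path $z\mapsto(t_z,r_z,(\mu_{\theta z}))$, starting at $t=1$. On $[t_{i-1},t_i]$, increase $\log t$ at unit speed and use the $i$th pair. At each interior $t_i$, hold $t$ fixed and move linearly, in unit time, to the next pair. By joint convexity of $F$, every triple on this path is good. The path reaches $T$ at some time $Z$. For $z>Z$, keep the last pair and continue to increase $\log t$ at unit speed.

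Let $\nu_\theta$ be the average of $m^{-1}\sum_i\mu_{\theta i}$ and the measure $f(x)\,dx$ placed at order $k=0$. Replace $\mu_{\theta z}$ by $\mu_{\theta z}+\eta\nu_\theta$, which preserves (B.5). The form for predictor $j$ can now be written as
$$Q_{jz}(v)=\int|v^{(k)}(x)|^2\,w_{jz}(k,x)\,d\nu_j(k,x).$$
For each $z$ the weights $w_{jz}$ are bounded away from zero and infinity. They are continuous and piecewise smooth in $z$, with
$$|\partial_z\log w_{jz}|\le A_0\equiv\max(2K,2m/\eta).$$
Put $Q_z=\bigotimes_jQ_{jz}$. The component at order zero gives
$$Q_z(v)\ge(\eta/2)^d\,\|v\|^2. \tag{B.7}$$

**Step 5: Decomposition of $g$.** The decomposition is given at (B.11). We have no useful bound on $Q_z(g)$, because it involves derivatives of total order up to $Kd$. We therefore fit a polynomial to the derivatives of order at most $s$, treating the others as zero, and follow the fit along the path.

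Let $\mathcal H_z$ be the Hilbert space of functions of $(\alpha,x)$ that are square integrable against $\prod_jw_{jz}\,d\nu_j$, and write $\|\cdot\|_z$ for its norm. For $v\in\mathcal P_J^{\otimes d}$ put $(Wv)(\alpha,x)=D^\alpha v(x)$, so that $\|Wv\|_z^2=Q_z(v)$.

The range of $W$ is a tensor product. The orthogonal projection on it is therefore $\Pi=\Pi_1\cdots\Pi_d$, where the $\Pi_j$ are commuting orthogonal projections and $\Pi_j$ acts only on the variable $(\alpha_j,x_j)$. These projections depend on $z$. Let $P$ denote multiplication by $I(|\alpha|\le s)$, and define $g_z\in\mathcal P_J^{\otimes d}$ by
$$Wg_z=\Pi PWg .$$

The normal equations are $\langle Wg_z-PWg,Wv\rangle_z=0$ for all $v$. Let $M_j$ denote multiplication by $\partial_z\log w_{jz}$. Differentiating the normal equations, and writing $\dot g_z=\partial_zg_z$, we find that
$$W\dot g_z=\sum_{j=1}^d\Pi M_j(1-\Pi)PWg=\sum_{j=1}^d\Pi M_j(1-\Pi_j)PWg . \tag{B.8}$$
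The second identity holds because, for $i\ne j$, $\Pi_i$ commutes with $M_j$ and $\Pi\,\Pi_i=\Pi$.

To bound the $j$th term, fix all variables except $(\alpha_j,x_j)$, and put $\ell=\sum_{i\ne j}\alpha_i$. If $\ell\le s-K$, then $P=1$ for every value of $\alpha_j$. The section of $PWg$ then consists of the derivatives of a single element of $\mathcal P_J$, so $1-\Pi_j$ annihilates it. If $\ell>s-K$, the section is supported where $s-K<|\alpha|\le s$. Hence
$$\|(1-\Pi_j)PWg\|_z^2\le\|I(s-K<|\alpha|\le s)\,Wg\|_z^2\le(1+\eta)^d\,t_z^{-2(s-K)}. \tag{B.9}$$
The last inequality uses $g\in\mathcal G^K$, and the fact that each of the $d$ measures has mass $1+\eta$.

From (B.8), (B.9) and the bound $\|Wg_0\|_0\le\|PWg\|_0$, we obtain
$$Q_0(g_0)\le(1+\eta)^d,\qquad Q_z(\dot g_z)\le(A_0d)^2(1+\eta)^d\,t_z^{-2(s-K)}. \tag{B.10}$$

Finally, $W(g-g_z)=\Pi(1-P)Wg$. For the fixed polynomial $g$, we have $\|(1-P)Wg\|_z\to0$ as $t_z\to\infty$. By (B.7) it follows that $g_z\to g$. Therefore
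$$g=g_0+\int_0^\infty\dot g_z\,dz . \tag{B.11}$$

**Step 6: Conclusion.** Put $N=\lceil n^{1-\gamma'}\rceil$. Let $V$ be the sum of the spaces $V_N(Q_y)$, over all multiples $y$ of $1/d$ in $[0,Z]$. This space does not depend on $g$, and $\dim V=O(dN)$.

For $z\le Z$, let $y$ be the largest such multiple not exceeding $z$. Then $Q_y\le e^{A_0}Q_z$ and $t_y\le t_z$. Since $s\sim\beta\kappa\log n$ and $t_y\le T$, property (B.5) gives
$$N^{-r_y}e^{F(r_y,Q_y)}\le t_y^{2s}\,n^{-\gamma'+o(1)},$$
uniformly in $y$. By (B.3) and (B.10), both $g_0$ and $\dot g_z$ are within squared distance $(1+\eta)^dn^{-\gamma'+o(1)}$ of $V$.

For the rest of the integral, (B.6), (B.7) and (B.10) give
$$\int_Z^\infty\|\dot g_z\|\,dz\le A_0\,d\,(4/\eta)^{d/2}\,T^{-(s-K)}\le n^{-1+o(1)}.$$
By (B.11), $\operatorname{dist}(g,V)^2\le n^{-\gamma'+\kappa\eta+o(1)}$. Taking $\gamma'$ close to $\gamma$ and $\eta$ small proves (B.2), and with it the theorem. $\square$

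## Appendix C. Proofs of the Remaining Results

**Proof of Theorem 3.2.** By Theorem 3.1 only the upper bound is needed. If $\gamma=0$ it follows from the clipping. Otherwise fix $\varepsilon\in(0,\gamma)$ and take $K$ as in (B.2).

For each type choose a simple type $(f',B')$ such that $|\log(f'/f)|\le\varepsilon$, $B_k\le B_k'\le e^\varepsilon B_k$ for $k\le K$, and $B'_k=\infty$ for $k>K$. Put $s'=\min(s,n)$. For large $n$, this specification is among those of section 2.3, and its class $\mathcal G'$ satisfies $\mathcal G\subseteq\mathcal G'\subseteq e^{\varepsilon d}\mathcal G^K$. Squared norms under the two designs differ by at most a factor $e^{\varepsilon d}$.

By (B.2), $\mathcal V$ therefore contains a space of dimension at most $n^{1-\gamma+\varepsilon}$ whose squared distance from every $g\in\mathcal G$ is at most $4e^{4\varepsilon d}n^{-\gamma+\varepsilon}$. Also $\log\#\mathcal V=n^{o(1)}$. Apply (2.3) and (2.4), and let $\varepsilon\to0$. $\square$

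**Proof of Theorem 3.3.** If $\sum\kappa_\theta S_\theta\ge1$, take $t=1$ in (3.3). The inequality in (A.3) shows that $\gamma=0$.

If $\sum\kappa_\theta S_\theta<1$, the limit in (A.3) provides a $q<1$ at which the expression in (3.3) is positive for $t=1$. This settles the case $\beta=\infty$. For finite $\beta$, (A.2) shows that the expression stays above a positive constant for $1\le t\le1+\delta$, for some $\delta>0$. For $t>1+\delta$, the choice $q=1$ gives at least $2\beta\kappa\log(1+\delta)$. $\square$

**Proof of Theorem 3.4.** The risk $R_n$ is nonincreasing in $s$. It is nondecreasing in $d$, because averaging an estimator over superfluous independent predictors does not increase its risk.

*(a)* Suppose first that $\beta<\infty$, so that $s+d=o(\log n)$. Put $M=\lceil n^{1/(2s+d)}\rceil$ and divide the cube into $M^d$ equal cells. Taylor polynomials of degree $s-1$, taken at the centres of the cells, have error at most
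$$\{bd/(2M)\}^s/s!\le e^{bd/2}M^{-s}.$$
They lie in a space of dimension at most $2^{s+d}M^d$, so (2.3) gives the upper bound.

For the lower bound, pass to subsequences. Bounded $d$ is covered by Stone (1982). If $d\to\infty$ then $M=n^{o(1)}$. Apply (B.1) with
$$u(x)=M^{-1/2}(\cos2\pi kx,\ \sin2\pi kx)_{1\le k\le M},\qquad t=\max(1,2\pi M/b).$$
This gives $R_n\ge n^{-o(1)}\min\{t^{-2s},(2M)^d/n\}$, as required.

For $\beta=\infty$, use monotonicity in $s$ and the bound $R_n\ge c/n$, which holds already for constant functions.

*(b)* Put $h=bt$. The kernel $\sin\{h(x-y)\}/\{h(x-y)\}$ has its spectrum in $[-h,h]$, so it comes from a curve in $\mathcal U_t$. Its operator has trace one and norm at most $\pi/h$. Hence
$$\Lambda_t(q)\ge(bt/\pi)^{1-q}. \tag{C.1}$$
Insert this in (3.3), with $(2\beta+1)\kappa\log t=\{1+\kappa\log(\pi/b)\}_+$, to obtain (3.4).

Next, (C.1) is asymptotically an equality as $t\to\infty$, for fixed $q$. Indeed, for $\delta>0$ take $K=\lceil h^{1/2}\rceil$ and $M=\lceil(1+\delta)h/(2\pi)\rceil$. By (A.1),
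$$\Lambda_t(q)\le(K+2M)^{1-q}+2\sum_{l\ge M}\Big(\frac h{2\pi l}\Big)^{2Kq}=\{1+o(1)\}\,\{(1+\delta)h/\pi\}^{1-q}.$$

Let $q_0=1/(2\beta+1)$ and $\varepsilon>0$. There is then a $T$, not depending on $\kappa$, such that for $t\ge T$ the expression in (3.3) at $q_0$ is at least $(1-q_0)\{1+\kappa\log(\pi/b)\}-\varepsilon\kappa$. For $t<T$, its value at $q_0/2$ is at least $1-q_0/2-\kappa\log\Lambda_T(q_0/2)$, which is larger when $\kappa$ is small. This proves (b).

*(c)* The curve $(\cos bx,\sin bx)$ has unit norm and rank two, so $S(b)>0$. Finiteness was shown in Appendix A. Pass to subsequences along which $d/\log n\to\kappa$ and $s/d\to\beta$ in $[0,\infty]$.

- If $\kappa=0$, apply (a).
- If $0<\kappa<\infty$ and $\beta>0$, apply Theorems 3.1 and 3.3.
- If $0<\kappa<\infty$ and $\beta=0$, monotonicity in $s$ and (3.4) give $R_n=n^{-o(1)}$.
- If $\kappa=\infty$, monotonicity in $d$ and $s$ and Theorem 3.3 give $R_n=n^{-o(1)}$.

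In each case the exponent is positive exactly when $\beta>0$ and $\kappa<1/S(b)$. $\square$

**Proof of Proposition 4.1.** *(a)* The kernel $\cos(x-y)$ has eigenvalues $\lambda_*=\frac12(1+\sin1)=0.92073\ldots$ and $1-\lambda_*$. Their entropy exceeds $0.2769$, so $1/S(1)<3.62$.

Conversely, let $u\in\mathcal U_1$ have unit norm. It moves on the unit sphere with speed at most one, so $\langle u(x),u(y)\rangle\ge\cos(x-y)$. Testing with the positive function $\cos(x-\frac12)$ gives $\lambda_1\ge\lambda_*$.

Let $L_k$ be the orthonormal Legendre polynomials on $[0,1]$. Rodrigues' formula and $k$ integrations by parts give
$$\Big|\int u\,L_k\Big|^2\le c_k\equiv\frac{(k!)^2}{\{(2k)!\}^2\,(2k+1)}.$$
Hence $\sum_{i>m}\lambda_i\le\sum_{k\ge m}c_k$. The eigenvalues therefore majorise the probability vector
$$\Big(\lambda_*,\ 1-\lambda_*-\sum_{k\ge2}c_k,\ c_2,\ c_3,\ \ldots\Big)=\Big(0.92073\ldots,\ 0.07786\ldots,\ \tfrac1{720},\ \tfrac1{100800},\ \ldots\Big).$$
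The entropy of this vector is less than $0.28407$. Entropy is Schur concave, so $1/S(1)>3.52$.

*(b)* The polynomial rate follows from (a) and Theorems 3.2 and 3.3. The numbers $p_k=|\int_0^1e^{ix}L_k(x)\,dx|^2$ form a probability distribution, with
$$p_0=0.91939\ldots,\qquad p_1=0.07925\ldots,\qquad p_2=0.00134\ldots.$$
Its entropy is finite and exceeds $0.287>1/3.5$. By the law of large numbers, any set of at most $n$ multi-indices has probability $o(1)$ under the $d$-fold product of this distribution, uniformly in the set.

A downward closed set of monomials spans the same space as the corresponding products of Legendre polynomials. The squared coefficient of $g$ on such a product is at most $\prod_jp_{k_j}$. So the projection of $g$ on the space has norm $o(1)$, whereas $\|g\|^2\to\frac12$. $\square$
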